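\documentclass[11pt,envcountsame,envcountsect]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,tikz}
\usetikzlibrary{automata}
\usepackage{hyperref}

\newcommand{\prob}{\mathbf{P}}
\newcommand{\dist}{\mathcal{D}\mathit{ist}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\lst}{\mathrm{lst}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Spec}{\mathcal{S}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Disc}{\mathit{Disc}}
\newcommand{\sDisc}{\underline{\mathit{Disc}}}
\newcommand{\init}{\mathit{init}}

\title{A Short Proof that Disclosure is Monotone\\
under Simulation of Interval Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The disclosure of a secret in a partially observed probabilistic system is the
probability that the observation leaves no doubt that the secret holds. For a
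finite Interval-valued Discrete Time Markov Chain (IDTMC), in which each state
admits a distribution, one takes the supremum over all history-dependent
schedulers. A theorem of B\'erard, Kouchnarenko, Mullins and Sassolas states
that if $\Spec_2$ simulates $\Spec_1$, then the disclosure of $\Spec_1$ is at
most that of $\Spec_2$. We give a short, self-contained proof, with no
restriction on the intervals. One recurrence defines a joint distribution on
pairs of histories, and its marginals give both a scheduler of $\Spec_2$ and
the equality of trace probabilities. The original proof goes through a
simulation between the two scheduled systems. We avoid this step, and show by
an example that it can fail.
\end{abstract}

\section{Introduction}

\paragraph{Context and motivation.}
A secret is \emph{opaque}~\cite{bryans08} when no partial observation of an
execution proves that the execution is secret. For probabilistic systems, a
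failure of opacity can be quantified by the probability of the executions that
give the secret away~\cite{mscs15}, called the \emph{disclosure}. A designer
who works by successive refinements needs a bound on this quantity to survive
each refinement step. The corresponding question without probabilities was
studied in~\cite{alur06}.

B\'erard, Kouchnarenko, Mullins and Sassolas~\cite{BKMS15} treat this question
for the interval specifications of Jonsson and Larsen~\cite{JL91}, where a
scheduler picks the transition probabilities at each step. Their main theorem
\cite[Theorem~4.1]{BKMS15} says that the worst case disclosure is monotone
under simulation. The subject was taken up again in~\cite{BKMS16,dupeuble17},
and for linear constraints in~\cite{BKMS18}.

The argument of~\cite{BKMS15} has three stages. Given a scheduler $A_1$ of
$\Spec_1$, it defines a scheduler $A_2$ of $\Spec_2$ and argues that
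$\Spec_2(A_2)$ simulates $\Spec_1(A_1)$ (Theorem~4.2 and Appendix~B there). It
then compares the traces of two systems related by a simulation
(Proposition~4.3). Last, it compares their probabilities by a long computation
on nested sums (Proposition~4.4 and Appendix~C).

\paragraph{Contribution.}
We prove the same theorem by proceeding in the opposite order. We first write
down the probabilities that the histories of $\Spec_2$ ought to have, as the
second marginal of a joint distribution $W$, and then read the scheduler off
these probabilities. It respects the intervals because intervals are convex.
The equality of trace probabilities is then a single exchange of two finite
sums, and the equality of trace sets follows from it. Apart from finite sums,
the proof uses only K\"onig's lemma and the fact that a probability measure is
determined by its values on cones.

No simulation between scheduled systems is needed. This also repairs a gap: in
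Appendix~\ref{app:example} we give two five-state specifications for which
\cite[Theorem~4.2]{BKMS15} fails. These comparisons concern the arXiv
text~\cite{BKMS15}; we have not examined the proofs
in~\cite{BKMS16,dupeuble17,BKMS18}.

The ingredients have precedents. The scheduler of~\cite{BKMS15} is already an
average over histories of $\Spec_1$, with weights that differ from ours.
Segala~\cite{segala95} showed that simulation between probabilistic automata
implies inclusion of trace distributions. Haesaert, Soudjani and Abate
\cite[Section~3.4]{HSA17} run two related processes jointly in order to
transfer a strategy, and obtain a strategy with a randomly updated memory.
Removing hidden randomness by conditioning on the history is the idea behind
Kuhn's theorem~\cite{kuhn53}; see also~\cite{MR22}. We invoke none of these
results. What we offer is a direct proof of the disclosure theorem in which
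the joint run and the conditioning take one formula each.

\paragraph{Organization of the paper.}
Sections~\ref{sec:models} and~\ref{sec:opacity} contain only definitions, and
the whole proof is in Section~\ref{sec:proof}. The appendices, which the proof
does not use, give the example and an extension to implementations that do not
come from a scheduler.

\section{Probabilistic models and simulation}\label{sec:models}

The setting is that of~\cite{BKMS15}. We fix a finite alphabet $\Sigma$ and
write $\dist(Z)$ for the set of probability distributions on a countable set
$Z$.

\subsection{Models}

\begin{definition}[Probabilistic transition system]
A PTS $\A=\langle Q,q_\init,\Delta,L\rangle$ consists of a countable set $Q$
of states, an initial state $q_\init$, a finitely supported distribution
$\Delta(q)\in\dist(Q)$ for each state $q$, and a labeling $L:Q\to\Sigma$.
\end{definition}

A \emph{run} is a finite or infinite sequence $q_0q_1\ldots$ with
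$q_0=q_\init$ and $\Delta(q_i)(q_{i+1})>0$ at every step. Its \emph{trace} is
$L(q_0)L(q_1)\ldots$, and $\Tr(\A)$ is the set of traces of infinite runs. We
write $\prob_\A$ for the law on $\Sigma^\omega$ of the trace of a random run.
Thus, for $w\in\Sigma^+$, the probability of the \emph{cone}
$C_w=w\Sigma^\omega$ is the sum of $\prod_i\Delta(q_i)(q_{i+1})$ over the
finite runs with trace $w$.

\begin{definition}[Interval-valued Discrete Time Markov Chain]
An IDTMC $\Spec=(S,s_\init,T,\lambda)$ consists of a finite set $S$ of states,
an initial state $s_\init$, an interval $T(s)(s')\subseteq[0,1]$ for each pair
of states, and a labeling $\lambda:S\to\Sigma$.
\end{definition}

Each end of an interval may be open or closed. We also write $T(s)$ for the
set of $f\in\dist(S)$ such that $f(s')\in T(s)(s')$ for all $s'$. This set is
\emph{convex}. We assume throughout that it is nonempty, which is the condition
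for schedulers to exist and is implicit in~\cite{BKMS15}.

A \emph{history} of $\Spec$ is a word $x\in s_\init S^*$. Its last state is
$\lst(x)$ and its sequence of labels is $\tr(x)$.

\begin{definition}[Scheduler]
A scheduler $A$ of $\Spec$ assigns to each history $x$ a distribution
$A(x)\in T(\lst(x))$.
\end{definition}

The PTS $\Spec(A)$ has the histories as states and starts from $s_\init$. The
state $x$ has label $\lambda(\lst(x))$ and moves to $xs$ with probability
$A(x)(s)$.\footnote{In~\cite{BKMS15}, the argument of a scheduler also records
the distributions chosen earlier. Under a fixed scheduler these are determined
by the states visited. The two conventions therefore give the same PTSs, up to
renaming and unreachable states.} The probability $p_A(x)$ of a history is
thus given by
\begin{equation}\label{eq:p}
p_A(s_\init)=1,\qquad p_A(xs)=p_A(x)\,A(x)(s),
\end{equation}
and $\prob_{\Spec(A)}(C_w)=\sum_{x:\,\tr(x)=w}p_A(x)$.

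\subsection{Simulation relation}

\begin{definition}[Simulation~\cite{JL91,BKMS15}]\label{def:sim}
Let $\Spec_i=(S_i,s_{i,\init},T_i,\lambda_i)$, $i=1,2$, be IDTMCs. We say that
$\Spec_2$ simulates $\Spec_1$ if some relation $\Rel\subseteq S_1\times S_2$
contains $(s_{1,\init},s_{2,\init})$ and has the following property. For each
$(s_1,s_2)\in\Rel$ there is a function $\delta:S_1\to\dist(S_2)$ such that
\begin{enumerate}
\item $\lambda_1(s_1)=\lambda_2(s_2)$;
\item $\sum_{s\in S_1}f(s)\,\delta(s)\in T_2(s_2)$ for every $f\in T_1(s_1)$;
\item $\delta(s)(t)>0$ implies $(s,t)\in\Rel$.
\end{enumerate}
\end{definition}

\section{Opacity}\label{sec:opacity}

Fix an $\omega$-regular secret $\varphi\subseteq\Sigma^\omega$ and an
observation function $\obs$, which erases the letters outside a given subset
of $\Sigma$. (One may instead let $\obs$ keep the visible component of each
letter; nothing below changes.) A trace of a PTS $\A$ betrays the secret if all
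traces of $\A$ with the same observation lie in $\varphi$. Such traces form the
set
\[
\V(\A,\obs,\varphi)=(\Tr(\A)\cap\varphi)\setminus
\obs^{-1}\bigl(\obs(\Tr(\A)\setminus\varphi)\bigr).
\]

\begin{definition}[Disclosure]
For a PTS $\A$ and an IDTMC $\Spec$, let
\begin{align*}
\Disc(\A,\obs,\varphi)&=\prob_\A\bigl(\V(\A,\obs,\varphi)\bigr),\\
\sDisc(\Spec,\obs,\varphi)&=\sup_A\,\Disc(\Spec(A),\obs,\varphi),
\end{align*}
where $A$ ranges over the schedulers of $\Spec$.
\end{definition}

Measures are taken to be complete, so that this definition also makes sense
for infinite PTSs.\footnote{The set $\Tr(\A)$ is closed, and $\varphi$ and the
relation $\obs(u)=\obs(v)$ are Borel. So the complement of
$\V(\A,\obs,\varphi)$ is analytic, and analytic sets are measurable for every
completed Borel probability measure~\cite[Theorem~21.10]{kechris95}. This
concerns only the definition: our proof compares identical sets under
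identical measures.}

\section{Monotonicity of disclosure under simulation}\label{sec:proof}

We can now state the result, which is Theorem~4.1 of~\cite{BKMS15}.

\begin{theorem}\label{th:main}
If the IDTMC $\Spec_2$ simulates the IDTMC $\Spec_1$, then
\[\sDisc(\Spec_1,\obs,\varphi)\le\sDisc(\Spec_2,\obs,\varphi).\]
\end{theorem}

The idea is to run the two specifications together. At each step, $\Spec_1$
draws its next state $s$ as its scheduler prescribes, and $\Spec_2$ follows by
drawing its next state from $\delta(s)$. Both produce the same trace. It
remains to see that the second component, taken alone, obeys a scheduler.

\medskip\noindent\textbf{Notations.}
Fix a simulation $\Rel$. Below, $x$ and $y$ are histories of $\Spec_1$ and
$\Spec_2$ of the same length, $s\in S_1$ and $t\in S_2$, so all sums are
finite. Let $\delta_{x,y}$ be a function given by Definition~\ref{def:sim} for
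the pair $(\lst(x),\lst(y))$, or any function $S_1\to\dist(S_2)$ if this pair
is not in $\Rel$.

\begin{proposition}\label{prop:transfer}
Assume that $\Spec_2$ simulates $\Spec_1$. For each scheduler $A_1$ of
$\Spec_1$ there is a scheduler $A_2$ of $\Spec_2$ such that
$\prob_{\Spec_1(A_1)}(C_w)=\prob_{\Spec_2(A_2)}(C_w)$ for all $w\in\Sigma^+$.
\end{proposition}

\begin{proof}
Define the probabilities of the joint run by $W(s_{1,\init},s_{2,\init})=1$ and
\begin{equation}\label{eq:W}
W(xs,yt)=W(x,y)\cdot A_1(x)(s)\cdot\delta_{x,y}(s)(t).
\end{equation}
By induction on the length of the histories:
\begin{itemize}
\item[(a)] $\sum_yW(x,y)=p_{A_1}(x)$, since $\sum_t\delta_{x,y}(s)(t)=1$;
\item[(b)] if $W(x,y)>0$, then $(\lst(x),\lst(y))\in\Rel$ and $\tr(x)=\tr(y)$,
by Conditions~3 and~1 of Definition~\ref{def:sim}.
\end{itemize}
Let $m(y)=\sum_xW(x,y)$ be the other marginal. Summing~\eqref{eq:W} over $x$
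and $s$ gives
\begin{equation}\label{eq:m}
m(yt)=\sum_xW(x,y)\,g_{x,y}(t),
\qquad\text{where } g_{x,y}=\sum_sA_1(x)(s)\,\delta_{x,y}(s).
\end{equation}
By (b) and Condition~2, $g_{x,y}$ lies in the convex set $T_2(\lst(y))$
whenever $W(x,y)>0$. We therefore obtain a scheduler of $\Spec_2$ by setting
\[
A_2(y)=\sum_x\frac{W(x,y)}{m(y)}\,g_{x,y}
\]
if $m(y)>0$, and choosing any $A_2(y)\in T_2(\lst(y))$ otherwise.
Equation~\eqref{eq:m} now reads $m(yt)=m(y)\,A_2(y)(t)$, both sides being $0$
if $m(y)=0$. Since $m(s_{2,\init})=1$, this is the recurrence~\eqref{eq:p}, so
$m=p_{A_2}$. Using (a), then (b), then $m=p_{A_2}$, we conclude that
\[
\sum_{x:\,\tr(x)=w}p_{A_1}(x)
=\sum_{x,y:\,\tr(x)=w}W(x,y)
=\sum_{x,y:\,\tr(y)=w}W(x,y)
=\sum_{y:\,\tr(y)=w}p_{A_2}(y).
\]
The two ends are the required cone probabilities. \qed
\end{proof}

Disclosure is also sensitive to traces of probability zero, since one
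non-secret trace is enough to make an observation ambiguous. The cones
determine these traces too.

\begin{proposition}\label{prop:cones}
If two PTSs $\A_1$ and $\A_2$ give the same probability to every cone, then
$\Disc(\A_1,\obs,\varphi)=\Disc(\A_2,\obs,\varphi)$.
\end{proposition}

\begin{proof}
In any PTS $\A$, a word $u\in\Sigma^\omega$ belongs to $\Tr(\A)$ if and only if
$\prob_\A(C_w)>0$ for all nonempty finite prefixes $w$ of $u$. The condition is
necessary because finite runs have positive probability. If it holds, the
finite runs whose trace is a prefix of $u$ form an infinite, finitely branching
tree, and K\"onig's lemma gives an infinite run with trace $u$.

Hence $\Tr(\A_1)=\Tr(\A_2)$, and so
$\V(\A_1,\obs,\varphi)=\V(\A_2,\obs,\varphi)$. Moreover
$\prob_{\A_1}=\prob_{\A_2}$, because probability measures on $\Sigma^\omega$
that agree on cones are equal~\cite[Theorem~3.3]{billingsley95}. \qed
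\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
By the two propositions, for each scheduler $A_1$ of $\Spec_1$ there is a
scheduler $A_2$ of $\Spec_2$ with
\[
\Disc(\Spec_1(A_1),\obs,\varphi)=\Disc(\Spec_2(A_2),\obs,\varphi)
\le\sDisc(\Spec_2,\obs,\varphi).
\]
Take the supremum over $A_1$. \qed
\end{proof}

\section{Conclusion}

Monotonicity of disclosure rests on two facts: a marginal of the joint run is
generated by a scheduler, and disclosure depends only on the probabilities of
cones. Open intervals and edges that a scheduler can block need no separate
treatment. The intervals enter only through the convexity of the sets $T_2(t)$,
so the same proof applies to any convex constraints, linear ones in particular.
The computation of the disclosure, a separate question studied
in~\cite{BKMS15}, is not addressed here.

\appendix

\section{Scheduled systems need not simulate each other}\label{app:example}

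\begin{figure}[h]
\centering
\begin{tikzpicture}[auto,initial text=,
  every state/.style={inner sep=1pt,minimum size=24pt,font=\small}]
\node at (0,1.5) {$\Spec_1$};
\node[state,initial] (q0) at (0,0) {$q_0,a$};
\node[state] (q1) at (1.5,1) {$q_1,b$};
\node[state] (q2) at (1.5,-1) {$q_2,b$};
\node[state] (q3) at (3.5,1) {$q_3,c$};
\node[state] (q4) at (3.5,-1) {$q_4,d$};
\path[->] (q0) edge node {$\frac12$} (q1)
          (q0) edge node[swap] {$\frac12$} (q2)
          (q1) edge node {$1$} (q3)
          (q2) edge node[swap] {$1$} (q4)
          (q3) edge[loop above] node {$1$} (q3)
          (q4) edge[loop below] node {$1$} (q4);
\begin{scope}[xshift=6cm]
\node at (0,1.5) {$\Spec_2$};
\node[state,initial] (r0) at (0,0) {$r_0,a$};
\node[state] (r1) at (1.5,1) {$r_1,b$};
\node[state] (r2) at (1.5,-1) {$r_2,b$};
\node[state] (r3) at (3.7,1) {$r_3,c$};
\node[state] (r4) at (3.7,-1) {$r_4,d$};
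\path[->] (r0) edge node {$\frac34$} (r1)
          (r0) edge node[swap] {$\frac14$} (r2)
          (r1) edge node {$[0,1]$} (r3)
          (r1) edge node[pos=0.65] {$[0,1]$} (r4)
          (r2) edge node[swap] {$1$} (r4)
          (r3) edge[loop above] node {$1$} (r3)
          (r4) edge[loop below] node {$1$} (r4);
\end{scope}
\end{tikzpicture}
\caption{Two specifications. A number $p$ stands for $[p,p]$, and a missing
edge for $[0,0]$.}
\label{fig:example}
\end{figure}

In Fig.~\ref{fig:example}, $\Spec_2$ simulates $\Spec_1$ through
$\Rel=\{(q_i,r_i)\mid 0\le i\le4\}\cup\{(q_2,r_1)\}$. One function $\delta$
serves for all pairs: $\delta(q_2)$ is uniform on $\{r_1,r_2\}$, and
$\delta(q_i)$ is concentrated on $r_i$ for $i\ne2$. The specification $\Spec_1$
has a single scheduler $A_1$. For a scheduler $A_2$ of $\Spec_2$, the only
choice that matters is $\theta=A_2(r_0r_1)(r_3)$.

Our construction gives $W(q_0q_1,r_0r_1)=\frac12$ and
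$W(q_0q_2,r_0r_1)=\frac14$, hence $\theta=\frac23$. In both scheduled systems,
$abc^\omega$ and $abd^\omega$ then have probability $\frac12$ each.

Yet there is no $\theta$ for which $\Spec_2(A_2)$ simulates $\Spec_1(A_1)$,
contrary to \cite[Theorem~4.2]{BKMS15}. Simulation between PTSs is
Definition~\ref{def:sim} with $T(q)=\{\Delta(q)\}$, so related states have the
same distribution of the next label. At the initial pair, the mass $\frac12$ of
$q_0q_1$ must therefore go to successors of $r_0$ after which $c$ is certain.
This forces $\theta=1$. The mass $\frac12$ of $q_0q_2$ must go to successors
after which $d$ is certain. Only $r_0r_2$ is left, and its mass is $\frac14$, a
contradiction.

The example also shows why the weights $W$ matter. The scheduler of
\cite[Appendix~B]{BKMS15} averages over all histories $x$ related step by step
to $y$, with weights proportional to $p_{A_1}(x)$. Here this gives
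$\theta=\frac12$. If every letter is observed and $\varphi=\{abc^\omega\}$,
that scheduler has disclosure $\frac38$, whereas $A_1$ has disclosure
$\frac12$.

\section{Arbitrary implementations}\label{app:implementations}

A PTS $\A$ \emph{implements} an IDTMC $\Spec$~\cite{JL91,BKMS15} if some
relation $\Rel\subseteq Q\times S$ contains $(q_\init,s_\init)$ and has the
following property. For each $(q,s)\in\Rel$ we have $L(q)=\lambda(s)$, and
there is a distribution $\gamma_{q,s}\in\dist(\Rel)$ whose first marginal is
$\Delta(q)$ and whose second marginal lies in $T(s)$. Let
$\Disc(\Spec,\obs,\varphi)$ be the supremum of the disclosure over all
implementations of $\Spec$. One says that $\Spec_1$ \emph{refines} $\Spec_2$ if
every implementation of $\Spec_1$ implements $\Spec_2$.

The quantities $\Disc$ and $\sDisc$ are kept apart in~\cite{BKMS15}. The
argument of Section~\ref{sec:proof} shows that they coincide. A related
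agreement between semantics, for reachability probabilities, is proved
in~\cite{bart17}.

\begin{proposition}
Every IDTMC $\Spec$ with nonempty sets $T(s)$ satisfies
$\sDisc(\Spec,\obs,\varphi)=\Disc(\Spec,\obs,\varphi)$. Consequently, the
inequality of Theorem~\ref{th:main} holds for such IDTMCs whenever $\Spec_1$
refines $\Spec_2$.
\end{proposition}

\begin{proof}
Each $\Spec(A)$ implements $\Spec$: as in~\cite{BKMS15}, relate $x$ to
$\lst(x)$ and give mass $A(x)(s)$ to the pair $(xs,s)$. So $\sDisc\le\Disc$.

Conversely, let $\A$ implement $\Spec$. In the proof of
Proposition~\ref{prop:transfer}, let $y$ range over the histories of $\Spec$
and $x$ over the finite runs of $\A$, of which there are finitely many of each
length. Start from $W(q_\init,s_\init)=1$ and replace~\eqref{eq:W} by
\[
W(xq,yt)=W(x,y)\,\gamma_{\lst(x),\lst(y)}(q,t),
\]
where any term with a factor $W(x,y)=0$ is read as $0$. The conditions on
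labels and on the support of $\gamma$ give (b). The condition on the first
marginal gives (a), with the probability of the run $x$ in place of
$p_{A_1}(x)$. The formula for $m(yt)$ in~\eqref{eq:m} holds with $g_{x,y}$ the
second marginal of $\gamma_{\lst(x),\lst(y)}$, which lies in $T(\lst(y))$. The
rest of that proof is unchanged and yields a scheduler $A$ such that $\Spec(A)$
and $\A$ agree on cones. By Proposition~\ref{prop:cones} they have the same
disclosure, so $\Disc\le\sDisc$.

Finally, $\Disc$ is monotone under refinement, being a supremum over the set of
implementations. \qed
\end{proof}

\end{document}
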